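\documentclass[twocolumn, amsmath, amssymb, aps, nofootinbib]{revtex4-2}

\usepackage{bm}

\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Dd}{\Delta_\mathrm{d}}
\newcommand{\Dc}{\Delta_\mathrm{c}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A short proof of the recurrence equations for a deep Hebbian network with structured data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Layered Hebbian networks offer a tractable setting for asking how correlations in the training data affect signal propagation.
Baroffio, Rotondo, and Gherardi considered patterns stored in correlated pairs, and found closed layer-to-layer equations for four order parameters.
Their derivation assumes that the overlaps with all pairs but one remain microscopic and that the resulting noise is Gaussian.
We give a short proof of the same equations that needs neither assumption.
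The microscopic overlaps are treated as two vectors, whose means are identified by one orthogonality relation and the ordinary central limit theorem.
The proof covers every correlation, every positive load, and every fixed depth, and shows that the order parameters are self-averaging.
It follows that the network resolves the two members of a pair at small load and fails to do so at large load.
\end{abstract}

\maketitle

\section{Introduction}

Training data often contain examples that resemble one another.
A deep network may preserve the differences between such examples or erase them, and solvable models help to determine which of the two occurs.

One such model is the layered network of Domany, Meir, and Kinzel \cite{DMK}, in which Hebbian weights connect prescribed random representations in consecutive layers.
For independent patterns, its dynamics reduces to recurrences for one overlap and one noise variance \cite{MD,DKM}.
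The signal-to-noise method of Ref.~\cite{DKM} has been adapted to other learning rules \cite{MT}, and Patrick and Zagrebnov approached overlap dynamics through probabilistic limit theorems \cite{PZ}.
For related recurrent networks, generating functionals give the dynamics of stored sequences \cite{KO} and, recently, of blocks of correlated patterns \cite{CK}, by a saddle-point evaluation.

Baroffio, Rotondo, and Gherardi (BRG) \cite{BRG} introduced correlated pairs of patterns into the layered network.
Their main result is a closed system of four recurrence equations, whose bifurcations they then explore, mostly numerically.
The bulk of the derivation concerns the noise.
It evaluates a correlation between two units, pattern by pattern, by enumerating sign configurations and linearizing Gaussian integrals in the small overlaps.
The smallness of these overlaps and the normality of the noise are assumed.
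We know of no earlier rigorous derivation of this system.

In this paper we prove the BRG equations with one orthogonality relation in place of that computation.
The idea comes from the analysis of Boolean functions.
Testing a function against its own linear part, and then applying the central limit theorem, is how the ``$2/\pi$ theorem'' is proved \cite{KKMO,OD}.
It is also known, for independent bits, that the linear part of a threshold function with small weights is nearly proportional to those weights \cite{MORS,OS}.
We prove the version needed for correlated pairs directly, and show that it closes the recurrence.

\section{Layered network with paired patterns}

This section defines the model of Ref.~\cite{BRG}, states the theorem, and outlines the argument.

\subsection{Network and disorder}

Each layer $l=0,1,\ldots$ has $N$ units $S^l_i=\pm1$ and carries $P$ pairs of patterns.
The pairs of bits $(\xi^l_{i\mu},\bar\xi^l_{i\mu})\in\{-1,1\}^2$ are independent for different triples $(l,i,\mu)$, and
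\begin{equation}
\langle\xi^l_{i\mu}\rangle=\langle\bar\xi^l_{i\mu}\rangle=0,
\qquad
\langle\xi^l_{i\mu}\bar\xi^l_{i\mu}\rangle=\rho ,
\end{equation}
where brackets denote the average over all randomness.
These moments determine the law of a pair, which is invariant under reversal of both bits.
The activations and the Hebbian weights are
\begin{equation}\label{eq:model}
\begin{split}
S_i^{l+1}&=\sgn\Big(\sum_j W^l_{ij}S^l_j\Big),\\
W^l_{ij}&=\frac1N\sum_\mu
\big(\xi^{l+1}_{i\mu}\xi^l_{j\mu}+\bar\xi^{l+1}_{i\mu}\bar\xi^l_{j\mu}\big).
\end{split}
\end{equation}
For definiteness, $\sgn 0=1$.

\subsection{Order parameters}

The overlaps of the state with the stored patterns are
\begin{equation}
M^l_\mu=\frac1N\sum_i S^l_i\xi^l_{i\mu},
\qquad
\bar M^l_\mu=\frac1N\sum_i S^l_i\bar\xi^l_{i\mu}.
\end{equation}
The input is related to the first pair only.
Precisely, $(S^0,\xi^0_1,\bar\xi^0_1)$ is independent of the collection of all other patterns, and $(M^0_1,\bar M^0_1)$ converges in probability to prescribed values $(m^0,\bar m^0)$ as $N\to\infty$.

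As in Ref.~\cite{BRG}, we usually omit the index $l$ and mark layer $l+1$ by a prime.
Collect the remaining overlaps into the vectors
\begin{equation}
u=(M_\mu)_{\mu\ge2},\qquad \bar u=(\bar M_\mu)_{\mu\ge2},
\end{equation}
and, with $|\cdot|$ the Euclidean norm, set
\begin{equation}
\bm Q_N=\big(M_1,\ \bar M_1,\ |u|^2+|\bar u|^2,\ 2\rho\,u\cdot\bar u\big).
\end{equation}
The BRG order parameters $\bm Q=(m,\bar m,\Dd,\Dc)$ are the limiting averages of these four random variables.
We write $\Delta=\Dd+\Dc$ and $m_\pm=m\pm\bar m$.

\subsection{Recurrence equations in the thermodynamic limit}

For $\Delta>0$, define the map $\bm Q'=F(\bm Q)$ by
\begin{align}
m'&=\frac{1+\rho}{2}\erf\frac{m_+}{\sqrt{2\Delta}}
   +\frac{1-\rho}{2}\erf\frac{m_-}{\sqrt{2\Delta}},\label{eq:m}\\
\bar m'&=\frac{1+\rho}{2}\erf\frac{m_+}{\sqrt{2\Delta}}
   -\frac{1-\rho}{2}\erf\frac{m_-}{\sqrt{2\Delta}},\label{eq:mbar}\\
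\Dd'&=2\alpha+\kappa^2\big[(1+\rho^2)\Dd+2\Dc\big],\label{eq:dd}\\
\Dc'&=2\alpha\rho^2+\kappa^2\big[2\rho^2\Dd+(1+\rho^2)\Dc\big],\label{eq:dc}
\end{align}
where
\begin{equation}\label{eq:kappa}
\kappa=\frac{(1+\rho)e^{-m_+^2/(2\Delta)}+(1-\rho)e^{-m_-^2/(2\Delta)}}{\sqrt{2\pi\Delta}} .
\end{equation}
These are Eqs.~(13)--(17) of Ref.~\cite{BRG}, where the square $\kappa^2$ is expanded and written as $2\Omega_\rho/(\pi\Delta)$.

\medskip
\noindent\textbf{Theorem.}
\emph{Let $\rho\in[-1,1]$, and let $N\to\infty$ with $P/N\to\alpha\in(0,\infty)$. The iteration
\begin{equation}\label{eq:iteration}
\bm Q^0=(m^0,\bar m^0,2\alpha,2\alpha\rho^2),
\qquad \bm Q^{l+1}=F(\bm Q^l)
\end{equation}
is well defined, with $\Delta^l\ge2\alpha(1+\rho^2)$, and for every fixed $l$
\begin{equation}\label{eq:theorem}
\big\langle\,|\bm Q^l_N-\bm Q^l|\,\big\rangle\longrightarrow0 .
\end{equation}}

Thus the averages obey the BRG equations, and so does a typical realization of the disorder.
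The complete proof is in the Appendix, and runs as follows.

Given one layer, the units of the next are independent.
The new vector $u'$ is therefore a sample mean, and $|u'|^2\approx\alpha+|g|^2$, where $g$ is its conditional expectation.
Explicitly, $g=\E[SX]$, where $S$ is the activation of one new unit and $X$ lists its pattern bits $\xi_\mu$ for $\mu\ge2$.
Let $x$ be the noise in the field of that unit.
If the bits were Gaussian, the regression residual $S-\kappa x$ would be orthogonal to every linear form in $X$, giving
\begin{equation}
g=\kappa\,\E[xX]=\kappa(u+\rho\bar u).
\end{equation}
For binary bits, let $e$ be the error in this formula.
Then $|e|^2$ is exactly the correlation of the residual with the single linear form $e\cdot X$.
The central limit theorem applies to this form, so $|e|\to0$.
Taking scalar products gives Eqs.~(\ref{eq:dd}) and (\ref{eq:dc}).

\subsection{Unstructured limit}

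At $\rho=1$ the members of each pair coincide, so $m=\bar m$ and $\Dd=\Dc$.
In terms of $D=\Delta/4$, the theorem gives the classical recurrence of Refs.~\cite{MD,DKM},
\begin{equation}
m'=\erf\frac{m}{\sqrt{2D}},\qquad D'=\alpha+\frac2\pi e^{-m^2/D}.
\end{equation}

\section{Results}

We record two consequences. Neither is used in the proof of the theorem.

\subsection{Validity of the mean-field assumptions}

Permuting the labels $\mu\ge2$ simultaneously in all layers changes neither the weights nor the joint law of the input and the patterns.
Hence, for each $\mu\ge2$,
\begin{equation}
\langle M_\mu^2+\bar M_\mu^2\rangle=\frac{\Dd+o(1)}{P-1}.
\end{equation}
These overlaps are thus $O(N^{-1/2})$ at every fixed depth, which is the first assumption of Ref.~\cite{BRG}.
The second, that the noise has limiting law $\mathcal N(0,\Delta)$, is established in the course of the proof.

\subsection{Resolution at small and large load}

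The network resolves a pair if $m^l-\bar m^l$ stays away from zero as $l\to\infty$.
BRG use an asymptotic ansatz to find a resolving fixed point at small $\alpha$.
Its existence and stability also follow from a contraction argument.

Fix $|\rho|<1$ and put $\bm Q_*=(1,\rho,0,0)$.
Near $\bm Q_*$, both $m_+$ and $m_-$ exceed a positive constant.
Therefore $\kappa^2$ and $1-\erf(m_\pm/\sqrt{2\Delta})$ vanish with all their derivatives as $\Delta\downarrow0$.
Extending them by zero to $\Delta\le0$ gives
\begin{equation}
F(\bm Q)=\bm Q_*+2\alpha(0,0,1,\rho^2)+R(\bm Q),
\end{equation}
where $R$ is smooth, does not depend on $\alpha$, and vanishes at $\bm Q_*$ together with its Jacobian.
Choose a closed ball around $\bm Q_*$ on which $m_\pm>0$ and $R$ is $\frac12$-Lipschitz.
For small $\alpha>0$, $F$ is a contraction of this ball into itself, so it has a fixed point attracting the whole ball.
This point has $m>\bar m$.
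It also has $\Delta>0$, since $\Delta\le0$ would imply $R=0$ and hence $\Delta'>0$.
Exchanging $m$ and $\bar m$ gives a second such point.
Neither has a counterpart at $\rho=1$, where $m'=\bar m'$ identically.

For large load, subtract Eq.~(\ref{eq:mbar}) from Eq.~(\ref{eq:m}), and use $|\erf t|\le2|t|/\sqrt\pi$ and the lower bound on $\Delta^l$:
\begin{equation}
|m_-^{l+1}|\le\frac{1-\rho}{\sqrt{\pi\alpha(1+\rho^2)}}\,|m_-^l| .
\end{equation}
When $\alpha>(1-\rho)^2/[\pi(1+\rho^2)]$, resolution is lost exponentially fast in the depth, whatever the initial overlaps.

\section{Discussion}

Our proof shares two ingredients with the earlier derivations \cite{DKM,BRG}: the division of the field into signal and noise, and the separation of diagonal terms in a squared overlap.
It differs in how the mean $g$ is found.
Each entry of $g$ is of order $N^{-1/2}$, so the central limit theorem is too coarse to justify computing the entries one at a time.
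That route calls for a local limit estimate on intervals of length $N^{-1/2}$.
The order parameters, however, involve only scalar products of whole vectors.
These are of order one, and convergence in law determines them.
The enumeration of signs and the expansion in small overlaps are then unnecessary, and the noise recurrences require just one Gaussian integral, Eq.~(\ref{eq:regression}).

As in Ref.~\cite{BRG}, the width tends to infinity before the depth.
The finer findings of that work, such as the critical loads, the discontinuity of the resolution transition, and the threshold $\rho_*\approx0.36$, come from numerical study of the map $F$.
We have not rederived them.
The theorem shows that the map they concern is the exact limit of the network.

\appendix*
\section{Proof of the recurrence equations}

We use two textbook facts.
The first is the Lindeberg central limit theorem (CLT) \cite{vdV}: if a sum of independent centered random vectors in $\mathbb R^2$ has summands bounded uniformly by $o(1)$ and a convergent covariance matrix, then it converges in law to the centered Gaussian, possibly degenerate, with the limiting covariance.
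The second is Hoeffding's inequality \cite{H63}: the mean of $N$ independent signs deviates from its expectation by more than $t$ with probability at most $2e^{-Nt^2/2}$.

The overlaps at one layer are independent of the patterns at the next.
Fix the former, and let $\E$ average over the latter.
By Eq.~(\ref{eq:model}), the new units, together with their pattern bits, are $N$ independent copies of
\begin{equation}\label{eq:unit}
\begin{gathered}
S=\sgn h,\qquad h=M_1\xi_1+\bar M_1\bar\xi_1+x,\\
x=u\cdot X+\bar u\cdot\bar X .
\end{gathered}
\end{equation}
Here $(\xi_\mu,\bar\xi_\mu)$ are the bits of one unit, and $X=(\xi_\mu)_{\mu\ge2}$ and $\bar X=(\bar\xi_\mu)_{\mu\ge2}$ have $n=P-1$ entries.
Put
\begin{equation}
g=\E[SX],\qquad \bar g=\E[S\bar X].
\end{equation}
For any fixed vector $a$ we have $\E(a\cdot X)^2=|a|^2$.
Thus $|g|^2=\E[S\,g\cdot X]\le|g|$, so $|g|\le1$, and likewise $|\bar g|\le1$.

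\subsection{A single unit}

Call a sequence of vectors \emph{flat} if their norms are bounded and their largest entries, in absolute value, tend to zero as $N\to\infty$.
Consider any deterministic sequence of overlaps such that
\begin{equation}\label{eq:hyp}
\bm Q_N\to\bm Q,\qquad \Delta>0,\qquad u,\bar u\ \text{are flat}.
\end{equation}
Let $\delta$ be the largest absolute entry of $u$ and $\bar u$.

Since $\E x^2\to\Delta$, the CLT shows that $x$ converges in law to $z\sim\mathcal N(0,\Delta)$, independent of $(\xi_1,\bar\xi_1)$.
Hence $h$ converges, jointly with these two bits, to $s+z$, where $s=m\xi_1+\bar m\bar\xi_1$.
This limit has a density, so the discontinuity of $\sgn$ does not obstruct passage to the limit:
\begin{equation}\label{eq:signal}
\E\big[S\,(\xi_1,\bar\xi_1)\big]\to
\E\Big[(\xi_1,\bar\xi_1)\erf\frac{s}{\sqrt{2\Delta}}\Big].
\end{equation}
As $\bar\xi_1=\pm\xi_1$ with probability $(1\pm\rho)/2$, this limit is the pair $(m',\bar m')$ in Eqs.~(\ref{eq:m}) and (\ref{eq:mbar}).
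Integration over $z$ also gives
\begin{equation}\label{eq:regression}
\E[z\sgn(s+z)]=\sqrt{2\Delta/\pi}\;\E\, e^{-s^2/(2\Delta)}=\kappa\Delta .
\end{equation}

Next, $g$ and $\bar g$ are flat.
Indeed, reversing both bits of a pair $\mu\ge2$ preserves their law and changes $h$ by at most $4\delta$.
If $\tilde S$ is the activation after the reversal, then
\begin{equation}\label{eq:flat}
|g_\mu|=\tfrac12\big|\E[\xi_\mu(S-\tilde S)]\big|
\le\mathrm{Prob}(|h|\le4\delta)\to0
\end{equation}
uniformly in $\mu$, and the same bound holds for $\bar g_\mu$.

Now set $v=\E[xX]=u+\rho\bar u$ and $e=g-\kappa v$.
The vector $e$ is flat, and by its definition
\begin{equation}\label{eq:key}
|e|^2=\E\big[(e\cdot X)(S-\kappa x)\big].
\end{equation}
From any subsequence, extract a further one along which the bounded covariance matrix of $(e\cdot X,x)$ converges.
By the CLT, this pair tends in law to a centered Gaussian pair $(y,z)$ independent of $s$.
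Therefore
\begin{equation}\label{eq:limit}
|e|^2\to\E\big[y\,(\sgn(s+z)-\kappa z)\big].
\end{equation}
Here the mean of $(e\cdot X)S$ converges because this variable converges in law and has bounded second moment, while the mean of $(e\cdot X)x$ is an entry of the covariance matrix.
The Gaussian $y$ is a multiple of $z$ plus a centered variable independent of $(s,z)$.
The first part contributes zero to Eq.~(\ref{eq:limit}) by Eq.~(\ref{eq:regression}), and the second by independence.
(This is Bussgang's regression identity \cite{Bussgang}.)
So $|e|\to0$ along the whole sequence.
With $\bar v=\bar u+\rho u$, we conclude by symmetry that
\begin{equation}\label{eq:response}
|g-\kappa v|\to0,\qquad |\bar g-\kappa\bar v|\to0 .
\end{equation}

\subsection{Average over the units}

The estimates in this part are uniform in the fixed overlaps.
By Hoeffding's inequality, all $2P$ new overlaps are within $N^{-1/4}$ of their expectations, except with probability at most $4Pe^{-\sqrt N/2}\to0$.

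For the scalar products, write
\begin{equation*}
u'\cdot\bar u'=\frac1{N^2}\sum_{i,j}K_{ij},
\qquad K_{ij}=S_iS_j\,X_i\cdot\bar X_j ,
\end{equation*}
where $i,j$ label the copies of Eq.~(\ref{eq:unit}).
The diagonal terms have mean $n\rho$ and the others have mean $g\cdot\bar g$, so
\begin{equation}\label{eq:mean}
\E[u'\cdot\bar u']=\rho\,\frac nN+\Big(1-\frac1N\Big)\,g\cdot\bar g .
\end{equation}
The variance is $O(1/N)$, by the usual count for a $U$-statistic \cite{H48}.
The $N$ diagonal terms are independent, each with variance at most $n$.
Two off-diagonal terms are independent unless they share an index.
At most $2N^2$ ordered pairs of them share both indices, and these have covariance at most $\E K_{12}^2=n$.
At most $4N^3$ pairs share exactly one index $i$.
These have covariance at most $1$: averaging over the unshared units turns each term into $S_iX_i\cdot\bar g$ or $S_i\bar X_i\cdot g$, whose second moments are at most $1$.
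In total, the variance is at most $2N^{-4}(Nn+2N^2n+4N^3)=O(1/N)$.

Replacing $\bar X$ by $X$ in $K_{ij}$ gives the same bound for $|u'|^2$, whose mean is $n/N+(1-1/N)|g|^2$.
The case of $|\bar u'|^2$ is identical.

\subsection{Iteration over the layers}

Under condition (\ref{eq:hyp}), these estimates and Eq.~(\ref{eq:response}) give, up to errors vanishing in mean square,
\begin{align*}
|u'|^2+|\bar u'|^2&\simeq2\alpha+\kappa^2\big(|v|^2+|\bar v|^2\big),\\
2\rho\,u'\cdot\bar u'&\simeq2\alpha\rho^2+\kappa^2\,2\rho\,v\cdot\bar v .
\end{align*}
Expanding $v$ and $\bar v$,
\begin{align*}
|v|^2+|\bar v|^2&\to(1+\rho^2)\Dd+2\Dc,\\
2\rho\,v\cdot\bar v&\to2\rho^2\Dd+(1+\rho^2)\Dc ,
\end{align*}
which yields Eqs.~(\ref{eq:dd}) and (\ref{eq:dc}).
Since $|v|^2+|\bar v|^2+2\rho\,v\cdot\bar v\ge0$, we also get $\Delta'\ge2\alpha(1+\rho^2)$.
Hoeffding's bound with Eqs.~(\ref{eq:signal}) and (\ref{eq:flat}) shows that the bounded variables $(M_1',\bar M_1',\delta')$ tend to $(m',\bar m',0)$ in probability.
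Thus
\begin{equation}\label{eq:step}
f_N:=\E\big[\,|\bm Q'_N-F(\bm Q)|+\delta'\,\big]\to0
\end{equation}
along every sequence satisfying (\ref{eq:hyp}).
For fixed $\bm Q$, moreover, $f_N$ is bounded uniformly in $N$ and in the overlaps, because $\E|u'|^2$ and $\E|\bar u'|^2$ are at most $n/N+1$.

We now prove by induction that $(\bm Q^l_N,\delta^l)\to(\bm Q^l,0)$ in mean.
At $l=0$, conditionally on the input, the rows $S^0_i(X_i,\bar X_i)$ are independent copies of $(X,\bar X)$.
The estimates of the preceding part thus apply to $u^0,\bar u^0$ with $S\equiv1$ and $g=\bar g=0$.
They give $\delta^0\to0$ and the initial values in Eq.~(\ref{eq:iteration}).

Suppose the claim holds at layer $l$, and realize all widths on one probability space.
Every subsequence has a further subsequence along which condition (\ref{eq:hyp}) holds almost surely with $\bm Q=\bm Q^l$.
Along it $f_N\to0$ almost surely, and $\langle f_N\rangle\to0$ by bounded convergence.
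Hence $\langle f_N\rangle\to0$ along the whole sequence.
This is the claim at layer $l+1$, and the theorem follows. \hfill$\square$

\end{document}
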